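# Vicuña: One Polymatroid per Database, and Near-Submodular-Width Evaluation of MSO-Definable Recursive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present Vicuña, an algorithm that receives a database with $N$ tuples, but no query, and constructs a single polymatroid on the elements of the database. For fixed arity and fixed $w\ge 1$ and $\delta>0$, the polymatroid has value at most 1 on each tuple, and the algorithm lists all sets of value at most $w$ in time $O(N^{w+\delta})$. This list is an index for all conjunctive queries of submodular width at most $w$, whatever their size.

We draw two consequences. First, at fixed arity, Boolean conjunctive queries of submodular width at most $w$ can be evaluated in time $O(N^{w+\delta})$ with a constant independent of the query, when $N$ counts the relation of each atom separately. Second, the submodular-width bound extends to recursion. Every fixed query that is expressible in monadic second-order logic (MSO), and is a possibly infinite union of conjunctive queries of free-connex submodular width at most $w$, can be evaluated in time $O(N^{w+\delta}+\mathsf{OUT})$. We also give versions for MSO-definable families of conjunctive queries and for arbitrary Datalog programs. For some Datalog queries, our exponent is smaller by an arbitrarily large factor than that of bottom-up evaluation of any equivalent Datalog program.

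## 1 Introduction

**Background.** Submodular width, introduced by Marx [20], governs the running time of a series of general algorithms for conjunctive query evaluation. For a Boolean query with hypergraph $H$ and a database of size $N$, the following bounds are known.

- Berkholz and Schweikardt [8], building on Marx's algorithm, obtain time $O(N^{2\,\mathsf{subw}(H)+\delta})$.
- PANDA and PANDAExpress [5, 6] obtain time $N^{\mathsf{subw}(H)}$ up to polylogarithmic factors. They follow proofs of Shannon inequalities derived from the query.
- Jaguar and Guanaco, both due to Abo Khamis and Chen [3, 2], obtain time $O(N^{\mathsf{subw}(H)+\delta})$. Guanaco uses no such proof and needs only the numerical value of the width.

All of these algorithms are organized around the variables of one fixed query. They split the data into parts and reason, for each part, about a set function on those variables. Their analyses hide factors that are at least exponential in the number of variables, and in Guanaco's case doubly exponential.

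This dependence is an obstacle for recursion. A recursive query is an infinite union of conjunctive queries, called its *expansions*, so there is no bound on the number of variables. Existing width-based bounds for Datalog work one rule at a time and account for the sizes of derived relations [25, 15]. For example, Zhao et al. [25] obtain time $\tilde O(n^{a-1}(N^{u}+n^{au}))$, where $n$ is the domain size, $a$ bounds the arity of derived relations, and $u$ bounds the submodular width of the rules. It is natural to ask whether the submodular width of the expansions can itself serve as the exponent.

**Contributions.** We show that, at bounded arity, the data-dependent work behind the submodular-width bound can be done once, without seeing a query. Fix the arity, a value $w\geq1$, and $\delta>0$.

1. *A polymatroid on the data* (Theorem 5.2). Every database carries an edge-dominated polymatroid $g$ for which the sets $S$ with $g(S)\le w$ can be listed in time $O(N^{w+\delta})$. For every query of submodular width at most $w$ and every homomorphism from it to the database, some tree decomposition has all of its bags mapped into this list.

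2. *Queries of unbounded size* (Theorem 6.3). Boolean conjunctive queries of submodular width at most $w$ can be evaluated in time $O(N^{w+\delta})$, where $N$ is the total size of the relations of all atoms. The hidden constant does not depend on the query.

3. *Recursive queries* (Theorems 7.2 and 7.4). The union of a fixed MSO-definable family of conjunctive queries of free-connex submodular width at most $w$ can be evaluated in time $O(N^{w+\delta}+\mathsf{OUT})$. The same bound holds for conjunctive regular path queries, regular queries and monadic Datalog programs whose expansions have width at most $w$. For arbitrary Datalog programs it holds for a width that also accounts for derivation trees.

4. *A separation* (Theorem 7.7). For every $c$, there is a Datalog query that we evaluate in time $O(N^{131})$, although every equivalent Datalog program derives $\Omega(N^c)$ facts in the worst case. Thus no rewriting within Datalog, followed by bottom-up evaluation with any join algorithm, gives the bound in item 3.

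Like Guanaco, our algorithms must be told a bound $w$ on the width.

**Sources of the techniques.** Separating heavy from light values, truncating a set function, and repairing approximate submodularity with a quadratic term are ideas from [20, 2]. PANDAExpress [6] attaches weights to individual tuples. Our labels can also be read as an efficiently computable stand-in for Kolmogorov complexity, which is approximately submodular by a similar counting argument [18]. The new step is to label sets of data elements, so that neither the cost nor the error depends on a query.

Evaluation over a given list of candidate bags is familiar from tree projections [17], and has been combined with MSO in [16]. Query-independent indexes of a different kind are known for acyclic queries [23]. Our separation adapts hypergraphs of Marx [21].

## 2 Preliminaries

We use the RAM model. Hypergraphs are finite and have no isolated vertices. The *arity* of a hypergraph is the largest size of an edge. Two distinct vertices are *adjacent* if they lie in a common edge; this defines the *primal graph*. For a vertex set $K$, its *boundary* $\partial K$ consists of the vertices outside $K$ that are adjacent to a vertex of $K$.

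### 2.1 Tree decompositions

A *tree decomposition* of $H$ is a tree with a set of vertices, called a *bag*, at each node. Each edge must lie within some bag, and the nodes whose bags contain a given vertex must form a subtree. The decomposition is *free-connex* for $X\subseteq V(H)$ if the bags of some nonempty subtree, its *top part*, have union exactly $X$. When $X=\emptyset$, this can always be arranged by adding an empty bag.

We use one standard construction. Order the vertices linearly, and let $K_v$ be the component of $v$ in the primal graph restricted to $v$ and the later vertices. Then the sets $\{v\}\cup\partial K_v$ are the bags of a tree decomposition.

### 2.2 Submodular width

A *polymatroid* on $V$ is a monotone function $g:\wp(V)\to\mathbb R$ with $g(\emptyset)=0$ that satisfies
$$g(S)+g(T)\ge g(S\cap T)+g(S\cup T).$$
Let $\mathrm{ED}(H)$ be the set of polymatroids on $V(H)$ that are *edge-dominated*, meaning that $g(e)\le1$ for all edges $e$. Define
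$$\mathsf{subw}(H,X)=\sup_{g\in \mathrm{ED}(H)}\ \min_{\mathcal T}\ \max_{U\text{ a bag of }\mathcal T} g(U),$$
where $\mathcal T$ ranges over the tree decompositions that are free-connex for $X$. We omit $X$ when it is empty.

A *morphism* $f:H\to G$ of hypergraphs is a map on vertices that sends each edge into an edge. If $g\in\mathrm{ED}(G)$, then its *pullback* $U\mapsto g(f(U))$ belongs to $\mathrm{ED}(H)$. Submodularity holds because $g$ is monotone, $f(U\cup U')=f(U)\cup f(U')$, and $f(U\cap U')\subseteq f(U)\cap f(U')$.

### 2.3 Databases and queries

A *schema* is a finite set of relation symbols of positive arity. A *database* is a finite structure over a schema in which every element occurs in a tuple. Its hypergraph has one edge for each tuple, namely the set of entries of that tuple. We write $N\geq1$ for the number of tuples of the input database, and $\mathsf{OUT}$ for the output size.

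A *conjunctive query* is a pair $Q=(A,\bar x)$, where $A$ is a database and $\bar x$ is a tuple of its elements. The elements of $A$ are the *variables*, its tuples are the *atoms*, and the entries of $\bar x$ form the set $X$ of *free variables*. The query is *Boolean* if $\bar x$ is empty. Its answers on a database $D$ are
$$Q(D)=\{f(\bar x)\mid f:A\to D\text{ is a homomorphism}\}.$$
The submodular width of $Q$ is $\mathsf{subw}(H,X)$, where $H$ is the hypergraph of $A$. For a class $\mathcal K$ of queries whose tuples $\bar x$ have the same length, put $\mathcal K(D)=\bigcup_{Q\in\mathcal K}Q(D)$.

## 3 Intuition

We assign costs to small sets of database elements, in such a way that roughly at most $N^c$ sets have cost at most $c$. Each tuple starts at cost 1. Three rules then lower costs.

- A subset costs no more than a set containing it.
- A set contained in $N^{d}$ sets of cost at most $c$ receives cost about $c-d$. Only about $N^{c-d}$ sets can qualify.
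- If $S$ and $T$ share a subset $Y$, then $S\cup T$ receives cost about $\mathrm{cost}(S)+\mathrm{cost}(T)-\mathrm{cost}(Y)$. Once the second rule is exhausted, $Y$ has few extensions, so few unions qualify.

When no rule applies, the cost function is approximately a polymatroid.

Consider the 4-cycle query, which has submodular width $3/2$. On a regular graph with $N$ edges and degree $N^\theta$, a vertex costs about $1-\theta$. A path with two edges then costs at most about $\min(1+\theta,\,2-\theta)\le 3/2$, so all the triples needed for the query are cheap.

On a star, the center costs about 0, a leaf about 1, and a pair of leaves about 2. Every homomorphism from the 4-cycle sends two opposite variables to the center. The decomposition that cuts along those two variables has bags of cost about 1. Different homomorphisms use different decompositions, but they all use the same cost function.

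One difficulty remains: approximate submodularity has to be made exact. Guanaco's correction needs an error that is small relative to the number of variables, whereas our ground set is the entire database. We choose a correction that by itself reaches the truncation level on sets of a constant size $s$. Larger sets then need no attention, and the error only has to be small relative to $s$.

## 4 Labelling subroutine

The subroutine receives a hypergraph $G$ with at most $N$ edges and arity at most $s$. It has integer parameters satisfying
$$2\le\ell\le L,\qquad B^{\ell-1}\ge N,\qquad B\ge 7L^24^s. \tag{1}$$

It maintains a label $\lambda(S)\in\{0,\dots,L,\infty\}$ for each $S\subseteq V(G)$. A set is *labelled* if its label is finite, and only labelled sets are stored. Define
$$\deg_i(Y)=|\{S\supseteq Y\mid \lambda(S)\le i\}|.$$
A labelled set $Y$ is *heavy* if $\deg_i(Y)>B^{\,i-\lambda(Y)+2}$ for some $i$ with $\lambda(Y)\le i\le L$.

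The operation $\mathrm{Lower}(Z,m)$ takes each $Y\subseteq Z$ with $\lambda(Y)>m$, sets $\lambda(Y):=m$, and marks $Y$ as *pending*.

```
Algorithm 1: Label(G; s, L, ℓ, B)

 1  λ(∅) := 0; all other labels are ∞; no set is pending
 2  for each edge e of G: Lower(e, ℓ)
 3  loop
 4      if some set Y is heavy:
 5          Lower(Y, λ(Y) − 1)
 6      else if some set S is pending:
 7          unmark S
 8          form the list of all pairs (S ∪ T, m) such that T is labelled,
                |S ∪ T| ≤ s, and, for some Y ⊆ S ∩ T,
                m = λ(S) + λ(T) − λ(Y) + 3 ≤ L
 9          for each (Z, m) on the list: Lower(Z, m)
10      else return λ
```

Labels never increase, and labelled sets have at most $s$ elements. Between calls to Lower, $\lambda$ is monotone under inclusion.

**Lemma 4.1.** *At all times and for each $i\in\{0,\dots,L\}$, at most $B^i$ sets have label at most $i$.*

*Proof.* We use induction on the calls to Lower. Consider a call, and assume that the claim held up to that call. Under this assumption a heavy set has label at least 3. So every call so far, including the present one, has second argument at least 2, and the claim for $i=0$ is preserved.

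Fix $m$. We count the distinct sets $Z$ for which $\mathrm{Lower}(Z,m)$ has been called, again including the present call.

- *Line 2.* There are such calls only if $m=\ell$, and then there are at most $N\le B^{m-1}$ of them.

- *Line 5.* For some $i\in\{1,\dots,L\}$, we had $\deg_i(Z)>B^{i-m+1}$ at the time of the call. Degrees never decrease, so this inequality holds just before the present call. At that moment $\sum_Z\deg_i(Z)\le 2^sB^i$ by induction. Each $i$ therefore accounts for at most $2^sB^{m-1}$ sets.

- *Line 9.* Let $i,j,y$ be the labels of $S,T,Y$ when the list was formed. We have $y=i+j+3-m$ and $y\le\min(i,j)$. Hence $i,j\le L-3$, and there are at most $L^2$ possible pairs $(i,j)$. Fix one of them.

  There are at most $B^i$ choices of $S$, and then at most $2^s$ choices of $Y$. Given $Y$, consider the last execution of line 8 so far at which $\lambda(Y)=y$. Every relevant $T$ had label at most $j$ at that moment, and $Y$ was not heavy. So there are at most $B^{j-y+2}$ choices of $T$. The pair $(i,j)$ thus accounts for at most $2^sB^{i+j-y+2}=2^sB^{m-1}$ sets.

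In total there are at most $3L^22^sB^{m-1}$ such sets $Z$. Every nonempty set of label at most $i$ is a subset of one of them, for some $m\le i$. For $i\geq1$, the number of sets of label at most $i$ after the call is therefore at most
$$1+2^s\sum_{m=1}^{i}3L^22^sB^{m-1}\ \le\ 1+6L^24^sB^{i-1}\ \le\ B^i. \qquad\square$$

**Theorem 4.2.** *Under (1), Algorithm 1 can be implemented in time $2^{O(s)}L^{O(1)}B^L\log B$. It returns a monotone labelling with at most $B^L$ labelled sets, in which $\lambda(\emptyset)=0$ and $\lambda(e)\le\ell$ for every edge $e$. For all labelled $S,T$ with $|S\cup T|\le s$,*
$$\min\{L+1,\ \lambda(S\cup T)\}\ \le\ \lambda(S)+\lambda(T)-\lambda(S\cap T)+3. \tag{2}$$

*Proof.* By Lemma 4.1, at most $B^L$ sets are labelled, and there are at most $LB^L$ changes of label. Each execution of line 5 makes such a change, and each execution of line 7 can be charged to one. So the algorithm terminates.

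Store the labelled sets in a balanced search tree. For each labelled $Y$ and each $i$, store the list of supersets of $Y$ with label at most $i$, together with its length. When $\lambda(S)$ changes, update the lists of the subsets of $S$ and retest those subsets for heaviness.

Suppose that line 8 is executed with $\lambda(S)=i$. For each $Y\subseteq S$, it scans the supersets of $Y$ with label at most $L-3-i+\lambda(Y)$. Since $Y$ is not heavy, there are at most $B^{L-1-i}$ of these. A set is processed at most once with each label, so at most $B^i$ executions have $\lambda(S)=i$. Altogether at most $L2^sB^{L-1}$ entries are scanned. The time bound follows.

It remains to prove (2). We may assume that $S$ and $T$ are nonempty and that the right-hand side is at most $L$. Consider the last time that either set was unmarked; by symmetry, say this set was $S$. Both sets already had their final labels, and the label of $S\cap T$ was at least its final label. Taking $Y=S\cap T$, line 8 listed a pair $(S\cup T,m)$ with $m$ at most the right-hand side of (2). Line 9 then ensured $\lambda(S\cup T)\le m$. $\square$

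## 5 Vicuña algorithm

The main algorithm chooses the parameters and corrects the labels. It assumes that $r\ge1$ bounds the arity of $G$, and that $w\ge1$ and $0<\delta\le1$ are rational.

```
Algorithm 2: Vicuña_{r,w,δ}(hypergraph G with at most N edges)

1  s := ⌈8rw²/δ⌉;   L := 6s² − 1;   ℓ := ⌊L/w⌋ − 8rs
2  B := 7 · L² · 4^s · ⌈N^{1/(ℓ−1)}⌉
3  λ := Label(G; s, L, ℓ, B)
4  return all labelled sets S with λ(S) + 2|S|(4s − |S|) ≤ L
```

Put $h(j)=2j(4s-j)$. This function is increasing on $[0,2s]$, and $h(s)=L+1$. Define
$$\gamma(S)=\begin{cases}\min\{L+1,\ \lambda(S)+h(|S|)\}&\text{if $S$ is labelled,}\\ L+1&\text{otherwise.}\end{cases}$$

We first check (1). Since $L\ge5s^2$,
$$\ell-1\ \ge\ \frac Lw-10rs\ \ge\ \frac Lw\Big(1-\frac{2rw}{s}\Big)\ \ge\ \frac Lw\Big(1-\frac{\delta}{4w}\Big). \tag{3}$$
Thus $2\le\ell\le L$. The conditions on $B$ hold by its definition, and $r\le s$.

**Lemma 5.1.** *The function $\gamma$ is a polymatroid on $V(G)$.*

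*Proof.* We have $\gamma(\emptyset)=0$, and $\gamma$ is monotone because $\lambda$ and $h$ are. Submodularity is trivial for comparable sets, so let $S,T$ be incomparable.

If $\gamma(S)=L+1$, then $\gamma(S\cup T)=\gamma(S)$, and the required inequality follows from monotonicity. The same applies to $T$. Otherwise $S$, $T$ and $S\cap T$ are labelled, and none of their values is truncated. We have
$$h(|S|)+h(|T|)-h(|S\cap T|)=h(|S\cup T|)+4\,|S\setminus T|\,|T\setminus S|.$$
Writing $\Delta=\gamma(S)+\gamma(T)-\gamma(S\cap T)$, we obtain
$$\Delta\ \ge\ \lambda(S)+\lambda(T)-\lambda(S\cap T)+4+h(|S\cup T|).$$

- If $|S\cup T|\le s$, then (2) gives $\Delta\ge\min\{L+1,\lambda(S\cup T)\}+h(|S\cup T|)\ge\gamma(S\cup T)$.
- Otherwise $s<|S\cup T|\le 2s$, and $\Delta\ge h(s)=L+1\ge\gamma(S\cup T)$. $\square$

**Theorem 5.2.** *Let $w\ge1$ and $0<\delta\le1$ be rational, and put $s=\lceil 8rw^2/\delta\rceil$. For every hypergraph $G$ with arity at most $r$ and at most $N$ edges, there is $g\in\mathrm{ED}(G)$ such that Vicuña returns exactly the family*
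$$\mathcal F=\{S\subseteq V(G)\mid g(S)\le w\}.$$
*This family is closed under subsets, and its members have size at most $s$. Both $|\mathcal F|$ and the running time are at most $2^{O(s^3)}N^{w+\delta}$.*

*Proof.* Take $g=(w/L)\gamma$, which is a polymatroid by Lemma 5.1. Each edge $e$ satisfies $\gamma(e)\le\ell+8rs\le L/w$, so $g$ is edge-dominated. Moreover, $g(S)\le w$ if and only if $\gamma(S)\le L$, which is the test in line 4.

By (3), $L/(\ell-1)\le w+\delta/2$. Hence
$$B^L\le(14L^24^s)^L\,N^{L/(\ell-1)}\le 2^{O(s^3)}N^{w+\delta/2}.$$
Now apply Theorem 4.2. The logarithmic factor is absorbed because $\log N=O(N^{\delta/2}/\delta)$. $\square$

We call $\mathcal F$ an *index of $G$ at level $w$*. Say that $\mathcal F$ *covers* a morphism $f:H\to G$ along a tree decomposition of $H$ if $f(U)\in\mathcal F$ for every bag $U$.

**Corollary 5.3.** *Let $\mathsf{subw}(H,X)\le w$, and let $f:H\to G$ be a morphism.*

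1. *An index at level $w$ covers $f$ along some tree decomposition that is free-connex for $X$.*
2. *If $H$ has arity at most $r$ and $0<\epsilon\le1$, then an index at level $w+\epsilon$ covers $f$ along such a decomposition with bags of size at most $2rw^2/\epsilon$.*

*Proof.* Let $g$ be the polymatroid of the index. For part 1, apply the definition of submodular width to the pullback of $g$.

For part 2, put $\eta=\epsilon/(rw)$ and apply the definition to
$$U\mapsto \frac{g(f(U))+\eta|U|}{1+\eta r},$$
which belongs to $\mathrm{ED}(H)$. Each resulting bag satisfies $g(f(U))+\eta|U|\le w+\epsilon$. This gives both conclusions. $\square$

**Note 5.4.** The term $w$ in the exponent of Theorem 5.2 cannot be reduced when $rw$ is an integer. In the complete $r$-uniform hypergraph, Shearer's inequality gives $g(S)\le w$ for every edge-dominated $g$ and every set $S$ of size $rw$. There are $\Omega(N^w)$ such sets.

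## 6 Queries of unbounded size

In this section the query is part of the input. Following [2], a *configuration* consists of a hypergraph $H$ and, for each edge $e$, a set $F_e$ of assignments to the variables in $e$. An *answer* is an assignment to $V(H)$ whose restriction to each edge $e$ lies in $F_e$. We may assume that every $F_e$ is nonempty. Put $N=\sum_e|F_e|$.

We first need a way to inspect components of the query without traversing it.

**Lemma 6.1.** *Let $\Gamma$ be a graph of treewidth at most $s$ on $n$ linearly ordered vertices. After preprocessing in time $2^{O(s)}n\,\mathrm{polylog}(n)$, the following can be found in time $2^{O(s)}\mathrm{polylog}(n)$ for any set $S$ of at most $s$ vertices:*

- *(a) the number of components of $\Gamma-S$ whose boundary is exactly $S$;*
- *(b) given $u\notin S$, the least vertex and the boundary of the component of $u$ in $\Gamma-S$.*

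*Proof.* A rooted binary tree decomposition with $O(n)$ nodes, bags of size $O(s)$ and depth $O(\log n)$ can be computed within the stated time [9, 10]. For each non-root node $t$, let $V_t$ contain the vertices that occur only in bags at or below $t$.

Compute the components of each $\Gamma[V_t]$. Their boundaries lie in the bag of the parent of $t$. Group these components by boundary, and record for each of the $2^{O(s)}$ groups its number of components and its least vertex. Each vertex lies in $O(\log n)$ sets $V_t$, so this fits within the preprocessing time.

Given $S$ and possibly $u$, mark the root, one node containing each of these vertices, and all ancestors of those nodes. Let $W$ be the union of the marked bags. The components of $\Gamma-W$ are exactly those recorded at the unmarked children of marked nodes.

A recorded component whose boundary lies in $S$ is itself a component of $\Gamma-S$. To find the other components of $\Gamma-S$, take $\Gamma[W\setminus S]$ and add one vertex for each remaining group, adjacent to the boundary of that group outside $S$. This graph has $2^{O(s)}\log n$ vertices. Both answers can be read from its components, the edges within $W$, and the recorded data. $\square$

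View an assignment as a set of variable–value pairs. Let $G$ be the hypergraph whose edges are all the assignments in all the sets $F_e$, and let $\mathcal F$ be an index of $G$ at level $w$. Let $\mathcal P$ consist of the members of $\mathcal F$ that are partial assignments and satisfy every constraint $F_e$ with $e$ inside their domain. The family $\mathcal P$ is closed under restriction.

Let $\Gamma$ be the primal graph of $H$. We use a dynamic program in the style of [7]. A *task* is a pair $(K,\alpha)$, where $K$ is a nonempty connected set of variables and $\alpha\in\mathcal P$ has domain $\partial K$. Tasks become *solved* by the following rule.

> Let $\beta\in\mathcal P$ have domain $U$, and let $v\in U$. Let $K_1,\dots,K_p$, with $p\ge0$, be the components of $\Gamma-U$ adjacent to $v$. Put $K=\{v\}\cup K_1\cup\dots\cup K_p$. If every task $(K_j,\beta{\restriction}\partial K_j)$ is solved, then $(K,\beta{\restriction}\partial K)$ is solved.

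**Lemma 6.2.** *If $\mathsf{subw}(H)\le w$, then the configuration has an answer if and only if $(K,\emptyset)$ becomes solved for every component $K$ of $\Gamma$.*

*Proof.* We first show by induction that, if $(K,\alpha)$ is solved, then $\alpha$ extends to $K$ so as to satisfy all constraints whose edges meet $K$. In the notation of the rule, give $v$ the value $\beta(v)$ and use the extensions to the sets $K_j$. An edge meeting $K_j$ lies in $K_j\cup\partial K_j$, so its constraint holds by induction. Any other edge meeting $K$ lies in $U$, so its constraint holds because $\beta\in\mathcal P$. This proves one direction.

Conversely, let $f$ be an answer. The map $v\mapsto(v,f(v))$ is a morphism from $H$ to $G$. By Corollary 5.3, there is a tree decomposition such that the restriction of $f$ to each bag lies in $\mathcal P$. Root this decomposition. Let $\mathrm{top}(v)$ be the highest node containing $v$, and order the variables by nondecreasing depth of $\mathrm{top}(v)$.

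Call a nonempty connected set $K$ *late* if all of $\partial K$ precedes all of $K$. We show by induction on $|K|$ that $(K,f{\restriction}\partial K)$ is a solved task for every late $K$.

Let $v$ be the first variable of $K$. The nodes whose bags meet $K$ form a subtree rooted at $\mathrm{top}(v)$. Each $u\in\partial K$ occurs in this subtree, and $\mathrm{top}(u)$ is no deeper than $\mathrm{top}(v)$. Hence the bag at $\mathrm{top}(v)$ contains $U=\partial K\cup\{v\}$, and $f{\restriction}U\in\mathcal P$.

The components of $\Gamma-U$ adjacent to $v$ are the components of $K\setminus\{v\}$, and they are late. By induction the rule applies, which proves the claim. Every component of $\Gamma$ is late, so the lemma follows. $\square$

**Theorem 6.3.** *Let $w\ge1$ and $0<\delta\le1$ be rational. Given a configuration with $N$ assignments whose hypergraph has arity at most $r$ and submodular width at most $w$, one can decide whether it has an answer in time*
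$$2^{O((rw^2/\delta)^3)}\cdot N^{w+\delta}.$$

*Proof.* Compute $\mathcal F$ with $\delta/2$ in place of $\delta$, and let $s$ be the corresponding parameter. Compute $\mathcal P$ by examining the subsets of each member of $\mathcal F$.

The polymatroid $U\mapsto|U|/r$ is edge-dominated, so $\Gamma$ has treewidth less than $rw\le s$. Since $\Gamma$ has at most $rN$ vertices, we can afford the preprocessing of Lemma 6.1.

For a given $\alpha$, the sets $K$ in tasks $(K,\alpha)$ are pairwise disjoint, so we name each by its least vertex. For each $\alpha\in\mathcal P$, store the names of its solved tasks, the number $\mathrm{open}(\alpha)$ of its unsolved tasks, and the list of its extensions in $\mathcal P$. Part (a) of Lemma 6.1 initializes $\mathrm{open}(\alpha)$.

The premise of the rule for $(\beta,v)$ can be restated as follows: whenever $v\in S\subseteq U$, every unsolved task $(K',\beta{\restriction}S)$ has $K'\cap U\ne\emptyset$. For each $S$, at most $s$ tasks $(K',\beta{\restriction}S)$ meet $U$, and part (b) finds them. So we can test the premise by counting the unsolved ones among them and comparing with $\mathrm{open}(\beta{\restriction}S)$. Part (b) also identifies the conclusion of the rule, since $K$ is the component of $v$ in $\Gamma-(U\setminus\{v\})$.

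The premise can hold only when $\mathrm{open}(\beta{\restriction}S)\le s$ for all these $S$. It therefore suffices to test $(\beta,v)$ at the start, and again whenever $\mathrm{open}(\alpha)$ drops to a value at most $s$ for some restriction $\alpha$ of $\beta$. Each pair is tested at most $1+(s+1)2^s$ times.

All solved tasks are thus found in time $2^{O(s)}|\mathcal F|\,\mathrm{polylog}(N+|\mathcal F|)$, which is within the stated bound. By Lemma 6.2, an answer exists exactly when $\mathrm{open}(\emptyset)=0$ at the end. $\square$

## 7 Recursive queries

In this section the query is fixed, and hidden constants may depend on it.

### 7.1 MSO-definable unions

Monadic second-order logic extends first-order logic by quantification over sets of elements. A class $\mathcal K$ of conjunctive queries is *MSO-definable* if there is an MSO formula $\varphi$ such that, for all finite structures $A$ and tuples $\bar x$, we have $(A,\bar x)\in\mathcal K$ exactly when $A\models\varphi(\bar x)$.

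Fix a finite set of *names*. A *fragment* is a finite, possibly empty, structure in which some elements, called *ports*, carry distinct names. Its *sort* is the set of names it uses. To *glue* two fragments, take their disjoint union and identify ports with the same name. To *forget* a name, turn its port into an ordinary element.

The *$q$-type* of a fragment consists of its sort and the MSO sentences of quantifier rank at most $q$ that it satisfies, with ports treated as constants. We use the standard composition theorem [11, 19]: there are finitely many $q$-types, and the $q$-type resulting from gluing or forgetting depends only on the $q$-types of the arguments.

**Lemma 7.1.** *Fix an MSO-definable class $\mathcal K$ and an integer $k$. Suppose we are given a membership test for the tuples of a database $D$, and a nonempty subset-closed family $\mathcal F$ of sets of at most $k$ elements of $D$. Then we can compute a set $R\subseteq\mathcal K(D)$ with the following property: if $(A,\bar x)\in\mathcal K$, and $\mathcal F$ covers a homomorphism $f:A\to D$ along a free-connex decomposition with bags of size at most $k$, then $f(\bar x)\in R$.*

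*The computation takes time $O(|\mathcal F|\log(2|\mathcal F|)+|R|)$ and makes $O(|\mathcal F|)$ membership tests.*

*Proof.* There are finitely many patterns of repetition in $\bar x$, and each gives an MSO-definable subclass. Treating these separately, we may assume that $\bar x$ has distinct entries. Use a set $X$ of names for these entries, together with $k$ further names. Let $q$ be the quantifier rank of the defining formula $\varphi$.

A *state* is a pair $(\theta,\alpha)$, where $\theta$ is a $q$-type and $\alpha$ maps the sort of $\theta$ to $D$, with image in $\mathcal F$. There are $O(|\mathcal F|)$ states. We derive states by three rules.

- Derive $(\theta,\alpha)$ if $\theta$ is the type of a fragment all of whose elements are ports, and $\alpha$ is a homomorphism from that fragment to $D$.
- From $(\theta,\alpha)$, derive the state obtained by forgetting a name and restricting $\alpha$.
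- From $(\theta_1,\alpha_1)$ and $(\theta_2,\alpha_2)$, derive the glued type with $\alpha_1\cup\alpha_2$, provided that this is a map with image in $\mathcal F$.

Each instance of a rule is specified by one map with image in $\mathcal F$ and a constant amount of further information. The rules therefore form $O(|\mathcal F|)$ Horn clauses. After numbering the states by sorting, we find all derivable states in linear time [14]. By induction, each derived state $(\theta,\alpha)$ is witnessed by a fragment of type $\theta$ and a homomorphism to $D$ that agrees with $\alpha$ on the ports.

Next, consider every nonempty acyclic family $\mathcal S\subseteq\wp(X)$ with union $X$. For each, consider every choice of types $\theta_S$ of sort $S$, for $S\in\mathcal S$, whose gluing satisfies $\varphi$. For each such choice, compute the join of the relations
$$\{\alpha\mid(\theta_S,\alpha)\text{ is derived}\},\qquad S\in\mathcal S,$$
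by the Yannakakis algorithm [24], in time linear in its input and output. Let $R$ be the union of these constantly many joins, with duplicates removed by radix sorting. Gluing the witnesses shows that $R\subseteq\mathcal K(D)$.

Finally, take $A$, $f$ and a decomposition as in the statement, and orient the decomposition away from its top part. Working downward, assign the $k$ further names to the non-free variables so that variables sharing a bag have different names.

For each node $t$, build a fragment $A_t$ as follows. Start with the substructure induced on the bag of $t$, with all elements as ports. For each child $t'$ outside the top part, forget in $A_{t'}$ the ports that are not in the bag of $t$, and glue on the result. At each step, $f$ maps the ports into the image of a bag. So the state of $A_t$ under $f$ is derived.

Gluing the fragments $A_t$ of the top part gives $A$. The distinct bags of the top part form an acyclic family $\mathcal S$, and fragments with equal bags can be glued by the third rule. Hence $f(\bar x)$ belongs to one of the joins. $\square$

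**Theorem 7.2.** *Fix an MSO-definable class $\mathcal K$ of conjunctive queries, $w\ge1$ and $\delta>0$. Suppose that $\mathcal K$ has the same answers on every database as its subclass of queries of submodular width at most $w$. Then $\mathcal K(D)$ can be computed in time $O(N^{w+\delta}+\mathsf{OUT})$.*

*Proof.* By slightly increasing $w$ and decreasing $\delta$, we may assume that both are rational and that $\delta\le1$. Compute an index of the hypergraph of $D$ at level $w+\delta/3$, in time $O(N^{w+2\delta/3})$.

Each answer arises from a homomorphism from a member of $\mathcal K$ of submodular width at most $w$. By Corollary 5.3(2), the index covers this homomorphism along a free-connex decomposition whose bag size is bounded by a constant. Lemma 7.1, with $k$ large enough, therefore returns all of $\mathcal K(D)$. Each membership test takes time $O(\log N)$. $\square$

The index in this proof depends only on $D$, its arity, $w$ and $\delta$. It can be reused for every class $\mathcal K$.

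**Corollary 7.3.** *Let $w\ge1$ and $\delta>0$. A fixed query that is expressible in MSO, and is equivalent to a possibly infinite union of conjunctive queries of submodular width at most $w$, can be evaluated in time $O(N^{w+\delta}+\mathsf{OUT})$.*

*Proof.* Let $\varphi$ express the query, and let $\mathcal K$ contain all conjunctive queries $(A,\bar x)$ with $A\models\varphi(\bar x)$. This class is MSO-definable and contains every member of the given union. Conversely, unions of conjunctive queries are preserved under homomorphisms, so every tuple of $\mathcal K(D)$ is an answer to $\varphi$. Theorem 7.2 now applies. $\square$

Conjunctive regular path queries [13], regular queries [22] and monadic Datalog queries are expressible in MSO. For each of them, one may take $w$ to be the supremum of the submodular widths of its expansions.

### 7.2 Arbitrary Datalog programs

Some restriction on the family is needed in Theorem 7.2. A union of path queries with marked endpoints has submodular width 1, yet its set of path lengths can be undecidable. For a Datalog program, we obtain a definable family by adding the derivation tree to each expansion. The connection between expansions and MSO goes back to Courcelle [12].

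Our Datalog programs have a goal predicate, and have no negation, constants or built-in predicates. Every head variable of a rule occurs in its body. Predicates defined by rules are *derived*, and the others are *input* predicates.

A *derivation tree* $\Pi$ is a finite ordered tree whose nodes are labelled by rules. The head of the root's rule is the goal. A node has one child for each derived atom in its body, and the child's head has the same predicate as that atom. To obtain the *expansion* $Q_\Pi$, take a fresh copy of the rule at each node, unify each derived body atom with the head of the corresponding child, and keep the input atoms. The free variables $X$ are those of the root's head. A program is equivalent to the union of its expansions (see [1]).

The *annotated expansion* $\hat Q_\Pi$ has the nodes of $\Pi$ as additional variables. It also has the following additional atoms, over new symbols:

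- unary atoms giving the rule at each node;
- binary atoms joining each node to its $i$th child;
- an atom $\mathrm{Var}_y(t,v)$ whenever $y$ occurs in an input atom of the rule at $t$, and its copy became the variable $v$ of $Q_\Pi$.

Say that a program $P$ *admits* $w\ge1$ if there is a $k$ with the following property. For every $\Pi$ and every edge-dominated polymatroid $g$ of $Q_\Pi$, there are a set $Z$ of at most $k$ nodes of $\Pi$ and a tree decomposition of $\hat Q_\Pi$, free-connex for $X\cup Z$, whose bags $U$ satisfy
$$|U|\le k\qquad\text{and}\qquad g(U\cap\mathrm{vars}(Q_\Pi))\le w.$$
The *unfolded submodular width* $\mathsf{usubw}(P)$ is the infimum of the values that $P$ admits.

Thus a bag may hold boundedly many nodes of $\Pi$ at no cost, and the decomposition need not follow the shape of $\Pi$. The width is finite, since one can always follow that shape. For a program consisting of one conjunctive query, it equals the submodular width of that query: put the single node of $\Pi$ into every bag.

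**Theorem 7.4.** *For every fixed Datalog program $P$ and $\delta>0$, the goal relation can be computed in time $O(N^{\mathsf{usubw}(P)+\delta}+\mathsf{OUT})$.*

*Proof.* Choose a rational $w\le\mathsf{usubw}(P)+\delta/2$ that $P$ admits, with witness $k$. For $0\le j\le k$, let $\mathcal K_j$ consist of the annotated expansions with $j$ nodes made additional free variables.

Each $\mathcal K_j$ is MSO-definable. Being a derivation tree is expressible in MSO. Whether the copy of $y$ at $t$ is unified with the copy of $y'$ at $t'$ is a reachability question on pairs consisting of a node and a rule variable. There are constantly many rule variables, so this is expressible too. The formula then requires that:

- each pair $(t,y)$ that needs a $\mathrm{Var}_y$ atom has exactly one, and no other pair has any;
- two such pairs point to the same variable exactly when they are unified;
- the elements pointed to are exactly those that are not nodes;
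- the input atoms and the free variables are as prescribed.

Form $\hat D$ by adding an element $\star$ to $D$ and interpreting each new symbol as the full relation. These relations are tested but never stored. Every variable of $Q_\Pi$ occurs in an input atom, so $\mathcal K_j(\hat D)\subseteq P(D)\times\{\star\}^j$.

Compute an index $\mathcal F$ of $D$ at level $w$ in time $O(N^{w+\delta/4})$, and put
$$\hat{\mathcal F}=\mathcal F\cup\{S\cup\{\star\}\mid S\in\mathcal F\}.$$
An answer of $P$ comes from a homomorphism $f:Q_\Pi\to D$. Extend $f$ by sending all nodes of $\Pi$ to $\star$. Apply the definition of admitting $w$ to the pullback of the index's polymatroid. This gives a set $Z$ and a decomposition with bags of size at most $k$, along which $\hat{\mathcal F}$ covers the extension.

So we may run Lemma 7.1 for each $\mathcal K_j$, with a large enough size bound, and drop the entries $\star$. The union of the results is exactly $P(D)$. $\square$

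### 7.3 Separation from bottom-up evaluation

We use a long version of the hypergraphs with which Marx separated adaptive width from fractional hypertree width [21]. The averaging argument in Lemma 7.5 and the distance argument in Lemma 7.6 are adapted from that work.

For $d,n\ge1$, we define a Boolean query $T_{d,n}$. Its *points* are the integers $0,\dots,n3^d-1$. Its variables are the intervals
$$I_{i,j}=\{j3^i,\dots,(j+1)3^i-1\},\qquad 0\le i\le d,\quad 0\le j<n3^{d-i}.$$
We call $i$ the *level* and $j$ the *position* of $I_{i,j}$. The atoms are:

- for each point, a *chain* atom on the $d+1$ intervals containing it, listed by level;
- $E_{i,a}(I_{i,j},I_{i,j+a})$ for $a\in\{1,2,3\}$, whenever both intervals exist;
- unary atoms $\mathrm{First}_i$ and $\mathrm{Last}_i$ on the first and last intervals of level $i$.

Let $\mathcal K_d=\{T_{d,n}\mid n\ge3\}$. This is the class of expansions of a linear Datalog program. Its recursive predicate holds the last three intervals of each level, and its recursive rule appends one interval of level $d$ together with all its subintervals.

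The class is also MSO-definable. One states that the levels are disjoint directed paths, with the correct end markers and shortcuts, and that the chain atoms run from the first intervals to the last like a ternary counter. From one point to the next, level $i$ advances exactly when all lower positions are $2$ modulo $3$; at the last point, all positions below level $d$ are $2$ modulo $3$. Position modulo 3 along a path is expressible in MSO.

**Lemma 7.5.** *Every $T_{d,n}$ has submodular width at most $130$.*

*Proof.* It suffices to treat $n=1$. Indeed, if $3^{d'-d}\ge n$, then the variable set $V$ of $T_{d,n}$ is contained in that of $T_{d',1}$. An edge-dominated $g$ for the former gives the edge-dominated polymatroid $U\mapsto g(U\cap V)$ for the latter. Tree decompositions of the latter restrict to tree decompositions of the former.

Let $n=1$, and let $g$ be edge-dominated. For an interval $I$, let $I^{\uparrow}$ be the set of intervals properly containing it, and put
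$$\mu(I)=g(I^\uparrow\cup\{I\})-g(I^\uparrow)\ \ge 0.$$
Extend $\mu$ additively to sets of intervals. By telescoping, each chain has $\mu$-weight at most 1. Call a set $U$ of intervals *upward closed* if $I\in U$ implies $I^\uparrow\subseteq U$. Adding the intervals of such a set from the top level down, submodularity gives $g(U)\le\mu(U)$.

For a point $p$, let the *window* $W_k(p)$ consist of the intervals at levels $i\le k$ whose position differs from $\lfloor p/3^i\rfloor$ by at most 1. Let $I$ have level $k$, and let $\hat I$ be the union of $I$ with the level-$k$ intervals immediately before and after it. An interval $J$ lies in $W_k(p)$ for at most $3|J|$ points $p$. Hence
$$\sum_{p\in I}\mu(W_k(p))\ \le\ 3\sum_{J\subseteq\hat I}|J|\,\mu(J)\ \le\ 3|\hat I|\ \le\ 9|I|.$$
So some $p\in I$ has $\mu(W_k(p))\le9$.

Since $W_{k-1}(p)\subseteq W_k(p)$, we can choose point sets $P_d\subseteq\dots\subseteq P_0$ such that $P_k$ has exactly one point in each level-$k$ interval, and $\mu(W_k(p))\le9$ for all $p\in P_k$. Let $Z_k$ consist of all intervals of level at least $k$, together with the windows $W_k(p)$ for $p\in P_k$. These sets are upward closed, $Z_d\subseteq\dots\subseteq Z_0$, and $Z_0$ contains every variable.

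Order the variables so that each $Z_k$ is an initial segment, and use the decomposition of Section 2.1. For $I\in Z_d$, the bag $\{I\}\cup\partial K_I$ lies in $Z_d$, and $g(Z_d)\le9$.

Now let $I\in Z_{k-1}\setminus Z_k$. Its bag lies in $Z_{k-1}$, and the connected set $K_I$ avoids $Z_k$. For $p\in P_k$, every interval outside $Z_k$ lies to the left or to the right of the window of $p$, and no atom contains an interval of each kind. So $K_I$ stays on one side of every $p\in P_k$, and its members lie within at most two consecutive level-$k$ intervals.

It follows that every member of the bag intersects a range consisting of at most four consecutive level-$k$ intervals. Let $U$ be the set of all members of $Z_{k-1}$ that intersect this range. It is upward closed. Its members of level at least $k$ lie on four chains. Each other member lies in a window $W_{k-1}(p)$, where $p\in P_{k-1}$ belongs to one of the at most twelve level-$(k-1)$ intervals in the range or to one of the two beside it. Thus $g(U)\le\mu(U)\le4+14\cdot9=130$. $\square$

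**Lemma 7.6.** *Every Datalog program equivalent to the union of $\mathcal K_d$ derives $\Omega(N^{\sqrt{d/2}})$ facts on a sequence of databases of unbounded size $N$.*

*Proof.* Let $b$ bound the number of variables in a rule. Put $n=b+3$, and view $T=T_{d,n}$ as a database. The goal holds on $T$, so there is a homomorphism $\pi:Q_\Pi\to T$ from some expansion. The goal also holds on $Q_\Pi$, so there is a homomorphism $\iota:T_{d,n'}\to Q_\Pi$ for some $n'$. The composition $\pi\iota$ preserves each level's directed path and its ends. Hence $n'=n$, and $\pi\iota$ is the identity.

The variable sets of the rule copies form a tree decomposition of $Q_\Pi$ on the tree $\Pi$. Their preimages under $\iota$ form a tree decomposition of $T$ with bags of size at most $b$. Adjacent rule copies share only the variables of the atom along which they were unified, and $\pi$ maps that atom to a fact derived on $T$. So the intersection of two adjacent bags lies among the arguments of one derived fact.

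A *block* consists of an interval of level $d$ and all its subintervals. The $n$ blocks are disjoint and connected. We claim that some tree edge has an entire block strictly on each side, that is, outside the intersection of its two bags.

If not, orient each tree edge away from a side that strictly contains no block, and take a node with no outgoing edge. Since $n>b$, some block avoids the bag of this node. Being connected, that block lies strictly beyond one of the incident edges. This contradicts the orientation.

Let $U$ be the intersection of the two bags at an edge given by the claim. Each level has variables strictly on both sides. A closest such pair is nonadjacent, and all variables between them lie in $U$. Hence $U$ contains three consecutive intervals at every level.

Let $J_1,\dots,J_m$ be the inclusion-minimal intervals in $U$. They are pairwise disjoint. Choose a point in each, so that every interval of $U$ contains a chosen point. At level $i$, the first and third of the three consecutive intervals contain chosen points whose distance lies strictly between $3^i$ and $3^{i+1}$. Different levels therefore give different pairs of points. So $\binom m2\ge d+1$, and $m>\sqrt{2d}$.

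Replace each of $J_1,\dots,J_m$ by $M$ copies, and replace each tuple by all tuples obtainable by substituting copies. No atom contains more than two of these intervals, so the new database has $N=O(M^2)$ tuples. Each of the $M^m$ choices of copies gives a homomorphism from $T$ to the new database. These homomorphisms send the derived fact containing $U$ to $M^m=\Omega(N^{m/2})$ distinct derived facts. $\square$

**Theorem 7.7.** *For every integer $c\ge1$, there is a Boolean query, definable in linear Datalog, that can be evaluated in time $O(N^{131})$, while every Datalog program defining it derives $\Omega(N^c)$ facts on databases of unbounded size $N$. The arity of the query and the hidden constants depend on $c$.*

*Proof.* Take the union of $\mathcal K_d$ with $d=2c^2$. The upper bound follows from Lemma 7.5 and Theorem 7.2 with $\delta=1$. The lower bound is Lemma 7.6. $\square$

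## 8 Conclusion

At bounded arity, one polymatroid on the data suffices for all conjunctive queries of a given submodular width. This makes the constant in the running time independent of the query, and extends the bound to MSO-definable infinite unions. We do not claim that the exponent is optimal for each query; fast matrix multiplication already improves on submodular width for some queries [4]. Three questions remain open.

*Unbounded arity.* The constant in Theorem 6.3 is exponential in a polynomial of the arity, because our correction charges for each element of a set. Can the exponent $w+\delta$ be retained with polynomial dependence on the arity?

*Finding the width of a recursive query.* Our algorithms take a bound on the width as given. We do not know whether the supremum of the widths in an MSO-definable class can be approximated effectively, or whether an algorithm can adapt to it without being told.

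*The slack $\delta$.* For a single query, PANDAExpress replaces the factor $N^\delta$ by a logarithm. We do not know whether a polylogarithmic factor suffices for an index that must serve queries of all sizes.
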